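# The Exact Inductive Bias Complexity of Bandlimited Binary Classification in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive bias complexity is the negative log-probability that a hypothesis which fits the training set also generalizes. We determine it to leading order for the misclassification rate, in the two-class case of the model for which it was introduced. Each class is an $m$-sphere, and the hypotheses form an $N$-dimensional space of bandlimited functions. We let $m\to\infty$ and allow any nonzero frequency cutoff. For any training set of size $o(N)$, a test error $\varepsilon<1/2$ costs $\frac12\log(1+\Phi^{-1}(\varepsilon)^2)$ nats per dimension. This grows like $\frac12\log\log(1/\varepsilon)$, whereas the existing estimate grows like $\log(1/\varepsilon)$. For $\alpha N$ independent training points and every $\alpha>0$, we obtain the whole trade-off between data and inductive bias, with the permitted training error sent to zero after the high-dimensional limit. The cost vanishes exactly when $\varepsilon$ is at least a threshold, which is asymptotic to $1/(2\alpha\log\alpha)$ for large $\alpha$. The main step is a matching volume bound for the nonconvex set of all accurate classifiers.

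## 1 Introduction

Boopathy et al. (2023) measure the difficulty of a task by how rare good hypotheses are among those that fit the data. To estimate this quantity, they place each class on its own sphere and take all bandlimited functions as hypotheses. They then replace the good hypotheses by a small ball around one target. The result is a cost of about $\log(1/\varepsilon)$ per parameter, which they evaluate at the misclassification rates of standard benchmarks.

An accurate classifier, however, need not be near any one target. It only needs the right sign on most inputs. Such hypotheses form a nonconvex cone, and their output distributions can be far from Gaussian. We ask: *how large is this cone, and how much of its cost does training data remove?*

We answer both questions for two classes as the intrinsic dimension tends to infinity, uniformly in the frequency cutoff. Our contributions are:

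- We give a closed form for the complexity when the training set is small relative to the hypothesis space. The training points are arbitrary and may be required to be classified perfectly (Theorem 1). This supplies the lower bound missing from the original analysis and gives a different dependence on $\varepsilon$.
- We compute the complexity for independent samples at every ratio of sample size to dimension, in the limit of vanishing training tolerance (Theorem 2).
- In that same limit, we find the initial value of one training example and the error at which no inductive bias is needed to leading order (Corollary 5).

## 2 Related Work

### 2.1 Volumes of Well-generalizing Hypotheses

Boopathy et al. (2023) prove an upper bound for Lipschitz, shift-invariant losses, and note that the error rate is not such a loss. Boopathy et al. (2024) estimate the complexity by sampling hypotheses and fitting a distribution to their squared errors.

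The closest rigorous result is that of Chen and El Alaoui (2026), who take up a question of Theisen et al. (2021). They prove a large deviation principle for the test error of a random interpolating linear classifier, under Gaussian mixture and logistic models with fewer samples than dimensions. There the test error is a function of one overlap. Here it depends on the whole output distribution of a polynomial of unrestricted degree.

Our formula with data has the form found by Gardner (1988) and proved for the convex perceptron by Shcherbina and Tirozzi (2003). A general perceptron free energy formula appears in OpenAI (2026). These concern Gaussian patterns.

For random functions on spheres, Marinucci and Wigman (2011) study typical fluctuations of excursion volumes in fixed dimension. Blekherman (2006) bounds the volume of the everywhere nonnegative forms, which corresponds to $\varepsilon=0$.

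### 2.2 Gaussian Approximation of Nonlinear Features

Gaussian equivalence is known for random features in proportional scaling (Hu and Lu, 2023; Montanari and Saeed, 2022) and for ridge regression in fixed polynomial scalings (Hu et al., 2024). Wen et al. (2025) show that it can fail already for quadratic features, and repair it by conditioning. These results describe trained predictors. We must control exponentially rare hypotheses, at any degree.

We use stochastic localization (Eldan, 2013) in the formulation of El Alaoui and Montanari (2022). It yields a version of the Gaussian projection phenomenon of Sudakov (1978) and Diaconis and Freedman (1984) for the directions given by point evaluation. We also borrow Gaussian smoothing from Catoni and Giulini (2017) and the Hamilton–Jacobi view of free energies from Mourrat (2021).

## 3 Computing the Inductive Bias Complexity

| Symbol | Meaning |
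|---|---|
| $m$, $K$ | Intrinsic dimension; largest harmonic degree |
| $E$, $N=2E$ | Number of harmonics on one sphere; on both |
| $n$ | Number of training points |
| $\varepsilon$, $\eta$ | Target test error; permitted training error |
| $Z$, $\phi$, $\Phi$ | Standard normal variable; its density; its distribution function |
| $t$, $M$ | $\Phi^{-1}(1-\varepsilon)$; the function $\phi/\Phi$ |
| $\gamma$ | Standard Gaussian measure on $\mathbb R^N$ |

### 3.1 The Classification Model

The input distribution $p$ is uniform on two disjoint copies of $\mathbb S^m$, one per class. On each sphere, a hypothesis is a real combination of the $E=\binom{m+K}{m}+\binom{m+K-1}{m}$ spherical harmonics of degree at most $K$. It represents the score of the correct class minus that of the other class, so it is correct where it is positive.

Choose an $L^2(p)$-orthonormal basis $\varphi_1,\dots,\varphi_N$, and set
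$$u(x)=N^{-1/2}(\varphi_j(x))_{j\le N},\qquad f_\theta(x)=\langle\theta,u(x)\rangle .$$
Rotations and the exchange of the spheres act transitively on inputs and orthogonally on $u$. Hence $|u(x)|=1$. Also $\int uu^\top dp=I/N$. Let $\mathbf 1$ be the coefficient vector of the constant function $1$, so that $|\mathbf 1|^2=N$.

Let $e(\theta)=p(f_\theta\le0)$, and let $\hat e(\theta)$ be the fraction of training points with $f_\theta\le 0$ (zero if $n=0$). The definition of Boopathy et al. (2023), applied to this loss, reads
$$\tilde I=-\log\frac{\gamma(e\le\varepsilon,\ \hat e\le\eta)}{\gamma(\hat e\le\eta)}.$$
Both events are cones, so the uniform prior on a centered ball gives the same value as $\gamma$. Logarithms are natural. Throughout, $\varepsilon\in(0,1/2)$ is fixed and $K=K(m)\ge1$ is arbitrary.

### 3.2 Exact Formulas

**Theorem 1.** *For any training sets with $n=o(N)$ and any $\eta\in[0,1]$,*
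$$\lim_{m\to\infty}\frac{\tilde I}{N}=\frac12\log(1+t^2).$$

For larger training sets, fix $\alpha>0$. Given $\lambda,s\ge0$, write $\omega=\lambda+sZ$. Call $(\lambda,s)$ *admissible* if
$$s^2=\alpha\,\mathbb E M(\omega)^2,\qquad \alpha\,\mathbb E M(\omega)\le\frac{\lambda}{1+s^2+\lambda^2}.\tag{1}$$
Its *level* is $\lambda/\sqrt{1+s^2}$, and its *value* is
$$R=-\frac12\log(1+s^2+\lambda^2)+\frac{s^2}{2}+\alpha\,\mathbb E\log\Phi(\omega).\tag{2}$$

**Theorem 2.** *Exactly one admissible pair has equality in (1). Let $t_0$ be its level and $R_0$ its value. For each $t>t_0$ there is an admissible pair of level $t$, and all such pairs have the same value $R_t<R_0$. Define*
$$J(\alpha,\varepsilon)=\begin{cases}R_0-R_t,&t>t_0,\\0,&t\le t_0.\end{cases}$$
*If $n=\lfloor\alpha N\rfloor$ training points are drawn independently from $p$, then*
$$\lim_{\eta\downarrow0}\ \limsup_{m\to\infty}\ \mathbb E\left|\frac{\tilde I}{N}-J(\alpha,\varepsilon)\right|=0 .$$

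Both theorems are proved in Appendix C.

### 3.3 Controlling All Accurate Hypotheses

One way to be accurate is to add Gaussian fluctuations of size $\sigma=(1+t^2)^{-1/2}$ to the constant $t\sigma$. The difficulty is to show that no other way contributes exponentially more volume. We first show that any random hypothesis has nearly Gaussian outputs once a little information about it is revealed.

**Proposition 3.** *For each $m$, let $\theta$ be a random vector with all moments finite and $\mathbb E|\theta|^2\le CN$. There is an observation $Y$ of $\theta$ through independent Gaussian noise, with mutual information $I(Y;\theta)=o(N)$, that has the following property. Let $x\sim p$ be independent, and let $A$ and $S$ be the mean and standard deviation of $f_\theta(x)$ given $(Y,x)$. Then, for every real $\nu$,*
$$\mathbb E e^{i\nu f_\theta(x)}-\mathbb E e^{i\nu A-\nu^2S^2/2}\longrightarrow0 .$$

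Both $A$ and $S$ may vary with the input, so a hypothesis could concentrate its errors in one region. The next bound shows that this does not help.

**Lemma 4.** *If, in addition, $\mathbb E|\theta|^2=N$ and $e(\theta)\le\varepsilon$ almost surely, then $\limsup_m\mathbb ES\le(1+t^2)^{-1/2}$.*

Appendix A proves both statements. A transport inequality then turns Lemma 4 into a volume bound, by comparison with a log-concave measure analyzed in Appendix B.

## 4 Trends of the Exact Complexity

**Varying the target error.** Theorem 1 gives the following costs.

| $\varepsilon$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| Bits per dimension | 0.70 | 1.34 | 1.70 | 2.28 |

Since $t^2\sim2\log(1/\varepsilon)$, the cost in nats is $\frac12\log\log(1/\varepsilon)+\frac12\log2+o(1)$ as $\varepsilon\to0$.

**Varying the hypothesis space.** The proportionality to $E$ predicted by Boopathy et al. (2023) is correct. Dimension alone does not determine the answer, however. For functions constant on $N$ equal cells, the signs are independent. Without data, the cost per dimension is then $\log2+\varepsilon\log\varepsilon+(1-\varepsilon)\log(1-\varepsilon)$, which never exceeds one bit.

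**Varying the amount of data.** Appendix D derives the two ends of the trade-off.

**Corollary 5.** *For fixed $\varepsilon$, as $\alpha\to0$,*
$$J(\alpha,\varepsilon)=\tfrac12\log(1+t^2)-\alpha\log\big(2(1-\varepsilon)\big)+O(\alpha^2).$$
*Moreover, $J(\alpha,\varepsilon)=0$ exactly when $\varepsilon\ge\Phi(-t_0)$, and $\Phi(-t_0)\sim1/(2\alpha\log\alpha)$ as $\alpha\to\infty$.*

Thus each early example replaces $\log_2(2(1-\varepsilon))$ bits of inductive bias.

## 5 Discussion

In this model, the dimension of the hypothesis space sets the scale of the complexity, while the target accuracy changes it only doubly logarithmically. The nonconvexity of the accurate set has no effect at leading order. Without data, that set has the same exponential volume as a circular cone around $\mathbf 1$.

The results have three limitations. They treat two classes, with a label that is constant on each sphere. They are limits in $m$ and give no useful error bound at the dimensions of particular benchmarks. Finally, Theorem 2 sends $\eta$ to zero after $m\to\infty$. We have not proved its formula with $\eta$ set to zero from the start, although Theorem 1 allows this.

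## Appendix A. Gaussian Structure of Random Hypotheses

### A.1 A Kernel Bound Uniform in the Cutoff

**Lemma 6.** *The kernel $k(x,y)=\langle u(x),u(y)\rangle$ satisfies $N\int|k(x,y)|^3dp(y)\le\sqrt{7/m}$ for every $x$ and every $K\ge1$.*

*Proof.* The kernel vanishes between different spheres. We therefore work on the sphere containing $x$, with normalized measure and with $E$ in place of $N$. Write $k=k(x,\cdot)$. Then $|k|\le1$ and $E\int k^2=1$.

Let $d_j$ be the dimension of the harmonics of degree $j$. Put $\Lambda_j=j(j+m-1)$ and $\Lambda=\Lambda_K$. Induction on $K$, using $E=(2K+m)(K+m-1)!/(K!\,m!)$, gives
$$\bar\Lambda:=\frac1E\sum_{j\le K}d_j\Lambda_j=\frac{m}{m+2}K(K+m)\ge\frac m{m+2}\Lambda .$$
The degree-$j$ component of $k$ has squared norm $d_j/E^2$. Hence
$$E\int\Big(k+\frac{\Delta k}\Lambda\Big)^2=\frac1E\sum_jd_j\Big(1-\frac{\Lambda_j}\Lambda\Big)^2\le1-\frac{\bar\Lambda}{\Lambda}\le\frac2m .$$
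By rotational symmetry, the derivative of $u$ along any unit tangent vector has squared length $\bar\Lambda/m$. Thus $|\nabla k|^2\le\Lambda/m$. For $\Gamma=E\int k^4$, integration by parts and Cauchy–Schwarz give
$$\Gamma=E\int k^3\Big(k+\frac{\Delta k}\Lambda\Big)+\frac{3E}\Lambda\int k^2|\nabla k|^2\le\sqrt{\frac{2\Gamma}m}+\frac3m .$$
So $\Gamma\le7/m$, and $E\int|k|^3\le\sqrt\Gamma$ by Cauchy–Schwarz. ∎

The Gram kernel of $u^{\otimes3}$ is $k^3$. Schur's test therefore shows that every three-tensor $\mathcal T$ satisfies
$$\int\langle\mathcal T,u^{\otimes3}\rangle^2dp\le\frac{\sqrt{7/m}}{N}\,\|\mathcal T\|_{\rm HS}^2.\tag{3}$$

### A.2 Proof of Proposition 3

Let $Y_\tau=\tau\theta+B_\tau$, where $B$ is an independent Brownian motion. The posterior of $\theta$ is its law tilted by $\exp(\langle Y_\tau,\theta\rangle-\tau|\theta|^2/2)$. Its covariance $\Sigma$ is a smooth function of $Y_\tau$, and the stochastic localization equation is
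$$d\Sigma=\sum_l\partial_l\Sigma\,dW_l-\Sigma^2d\tau .$$
Here $W$ is a Brownian motion and $\partial_l$ differentiates in the $l$th coordinate of $Y_\tau$. The moment assumption makes the stochastic integrals below martingales. Taking traces gives $\int_0^\infty\mathbb E\operatorname{tr}\Sigma^2\,d\tau\le CN$.

Put $\delta=m^{-1/4}$ and $Q=(I+\delta\Sigma)^{-1}$. By Itô's formula, the nonnegative process $\log\det(I+\delta\Sigma)$ has drift
$$-\delta\operatorname{tr}(Q\Sigma^2)-\frac{\delta^2}2\sum_l\|Q^{1/2}(\partial_l\Sigma)Q^{1/2}\|_{\rm HS}^2 .$$
Its initial value is at most $\delta CN$. Since $\partial_l(\Sigma Q)=Q(\partial_l\Sigma)Q$ and $Q\preceq I$,
$$\int_0^\infty\mathbb E\sum_l\|\partial_l(\Sigma Q)\|_{\rm HS}^2\,d\tau\le 2CN/\delta .$$

For $u=u(x)$, we have $S^2=u^\top\Sigma u$. Set $V=u^\top\Sigma Qu$, and let $\partial_u$ denote differentiation in $Y_\tau$ along $u$. Then $0\le S^2-V\le\delta\,u^\top\Sigma^2u$. Averaging over $x$ and applying (3) gives
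$$\int_0^\infty\mathbb E\big[(S^2-V)+(\partial_uV)^2\big]d\tau=O(m^{-1/4}).$$
We can therefore choose a deterministic $T\in[(\log m)^{-1/2},2(\log m)^{-1/2}]$ at which the integrand is $O(m^{-1/5})$. Take $Y=Y_T$. Then $I(Y;\theta)\le CTN/2=o(N)$.

Let $y=\langle Y,u\rangle/T$, which is $f_\theta(x)$ plus independent $N(0,1/T)$ noise. The gradient of the log-density of $Y$ is $\mathbb E[\theta\mid Y]-Y/T$. Integration by parts thus gives $\mathbb E[(y-A)\Psi]=\mathbb E\,\partial_u\Psi$ for bounded smooth $\Psi$ with integrable derivative. Apply this to
$$\Psi_b=\exp\Big(i\nu\big((1-b)A+by\big)-\frac{\nu^2}2\big((1-b)^2V-b^2/T\big)\Big),\qquad 0\le b\le1 .$$
Using $\partial_uA=S^2$ and $\partial_uy=1/T$, we obtain
$$\frac d{db}\mathbb E\Psi_b=-\mathbb E\Big[\Big(\nu^2(1-b)(S^2-V)+\frac{i\nu^3}2(1-b)^2\partial_uV\Big)\Psi_b\Big].$$
Since $|\Psi_b|\le e^{\nu^2/2T}=m^{o(1)}$, this tends to zero uniformly in $b$. Finally, $\mathbb E\Psi_1=\mathbb Ee^{i\nu f_\theta(x)}$ and $\mathbb E\Psi_0=\mathbb Ee^{i\nu A-\nu^2S^2/2}+o(1)$. ∎

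### A.3 Proof of Lemma 4

We have $\mathbb E(A^2+S^2)=1$. Pass to a subsequence that attains the upper limit of $\mathbb ES$ and along which $(A,S)$ converges in law. Use the same letters for the limit. Then $\mathbb ES$ converges to its value at the limit, and $\mathbb E(A^2+S^2)\le1$.

By Proposition 3, $f_\theta(x)$ converges in law to $A+SZ$ with $Z$ independent. The portmanteau theorem gives $\mathbb P(A+SZ<0)\le\varepsilon$.

Define an increasing function $\chi$ on $[0,1]$ by $\chi(0)=0$ and $\chi(1/(1+z^2))=\Phi(-z)$ for $z\ge0$. Its derivative at $1/(1+z^2)$ is $\phi(z)(1+z^2)^2/(2z)$, and
$$\frac d{dz}\log\frac{\phi(z)(1+z^2)^2}{2z}=-\frac{(1-z^2)^2}{z(1+z^2)}\le0 .$$
Hence $\chi$ is convex.

Let $\varrho=S^2/(A^2+S^2)$, with $\varrho=0$ when $S=0$. Then $\chi(\mathbb E\varrho)\le\mathbb E\chi(\varrho)\le\varepsilon$, so $\mathbb E\varrho\le1/(1+t^2)$. Cauchy–Schwarz gives $(\mathbb ES)^2\le\mathbb E\varrho\cdot\mathbb E(A^2+S^2)\le1/(1+t^2)$. ∎

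## Appendix B. A Log-concave Comparison Measure

We use three standard facts. See Ledoux (2001) for the first two and Šidák (1967) for the slab inequality.

**(F1)** If $G\propto e^{-H}$ with $H$ $\mu$-strongly convex, then $W_2(\pi,G)^2\le(2/\mu)\mathrm{KL}(\pi\|G)$ for every $\pi$. Combined with the logarithmic Sobolev inequality, this gives $W_2(G',G)\le\mu^{-1}\|\nabla H-\nabla H'\|_{L^2(G')}$ for $G'\propto e^{-H'}$.

**(F2)** Any law $\pi$ on $n$-tuples can be coupled to $p^{\otimes n}$ with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\pi\|p^{\otimes n})/2}$ (Marton's inequality).

**(F3)** If $\mathcal D$ is symmetric and convex and $\mathcal S$ is a symmetric slab, then $\gamma(\mathcal D\cap\mathcal S)\ge\gamma(\mathcal D)\gamma(\mathcal S)$. Also, $\gamma(b+\mathcal D)\ge e^{-|b|^2/2}\gamma(\mathcal D)$.

Assume $n=O(N)$. Apply (F3) to $\mathbf 1+\{\zeta:|\zeta|^2\le\varepsilon N,\ |f_\zeta(x_i)|<1\ \forall i\}$. With Chebyshev's inequality, this shows that for every training set
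$$\gamma\big(e\le\varepsilon,\ \hat e=0,\ |\theta|\le2\sqrt N\big)\ge e^{-CN}.\tag{4}$$

### B.1 Small Sets of Training Points

From now on, $X=(x_1,\dots,x_n)$ has law $p^{\otimes n}$.

**Lemma 7.** *For $L\ge1$, the variable $U_L=\sup_{|\theta|\le\sqrt N}\sum_i(|f_\theta(x_i)|-L)_+$ satisfies $\mathbb EU_L\le CNL^{-1/2}$.*

*Proof.* For $T\ge1$, let $c(\zeta)=\#\{i:|f_\zeta(x_i)|>T\}$ and $\bar c(\zeta)=n\,p(|f_\zeta|>T)$. For fixed $\zeta$, we have $\mathbb Ee^{c-2\bar c}\le1$. Hence $\Xi=\int e^{c-2\bar c}\,dN(0,T^{3/2}I)$ satisfies $\mathbb E\log\Xi\le0$.

The entropy variational inequality gives, simultaneously for all $|\theta|\le\sqrt N$,
$$\int(c-2\bar c)\,dN(\theta,T^{3/2}I)\le\tfrac12NT^{-3/2}+\log\Xi .$$
The integral of $c$ is at least $c(\theta)/2$, by symmetry of the noise. The integral of $\bar c$ is at most $n\big(4T^{-2}+\mathbb P(|Z|>T^{1/4}/2)\big)\le CnT^{-2}$. Therefore $\mathbb E\sup_\theta c(\theta)\le CNT^{-3/2}$. Integrate over $T\ge L$. ∎

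### B.2 Stability under Conditioning

Let $g\sim\gamma$ be independent of $X$. For $\mu>0$, $h\in\mathbb R$ and $r,\beta\ge0$, define
$$H(\theta)=\frac\mu2|\theta|^2-h\langle\mathbf 1,\theta\rangle-\sqrt r\langle g,\theta\rangle+\beta\sum_if_\theta(x_i)_- .$$
Set $G\propto e^{-H}$, $\mathcal Z=(2\pi)^{-N/2}\int e^{-H}$ and $F_m=N^{-1}\mathbb E\log\mathcal Z$. Let $\theta^1,\theta^2,\dots$ be independent draws from $G$ given $(X,g)$, and define
$$a=\frac{\mathbb E\langle\mathbf 1,\theta^1\rangle}N,\quad\rho=\frac{\mathbb E|\theta^1|^2}N,\quad v=\frac{\mathbb E|\theta^1-\theta^2|^2}{2N},\quad w=\rho-a^2-v,\quad\sigma^2=w+v .$$
Jensen's inequality gives $w\ge0$. Differentiation and Gaussian integration by parts give
$$\nabla_{(\mu,h,r)}F_m=(-\rho/2,\ a,\ v/2).\tag{5}$$

The following three bounds are uniform in $m$ and $\beta$, and locally uniform in $(n/N,\mu,h,r)$.

- Every moment of $|\theta^1|/\sqrt N$ is bounded. Indeed, $H(0)=0$ puts the mode within $2(|h|\sqrt N+\sqrt r|g|)/\mu$ of the origin, and strong convexity controls the distance to the mode.
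- The quantities $a,\rho,v$ are Lipschitz in $(\mu,h,\sqrt r)$, by (F1).
- The quantity $v$ is bounded away from zero. By (4), $F_m\ge-C$. Since Gaussians maximize entropy at a given variance, $F_m\le\frac12\log v+C$.

**Lemma 8.** *Fix $\mu,h,r,\beta$ and $\ell$, and let $\Theta=(\theta^1,\dots,\theta^\ell)$. Suppose $I(Y;X,g,\Theta)=o(N)$. Then there is a copy $\Theta'$ of $\Theta$, independent of $Y$, with $\mathbb E|\Theta-\Theta'|^2=o(N)$.*

*Proof.* By the chain rule, $I(Y;X)$, $I(Y;g\mid X)$ and $I(Y;\Theta\mid X,g)$ are all $o(N)$.

Given $Y$, use (F2) to couple $X$ to $X'\sim p^{\otimes n}$, differing on an index set $B$ with $\mathbb E|B|=o(N)$. Given $(Y,X)$, use (F1) to couple $g$ to $g'\sim\gamma$ with $\mathbb E|g-g'|^2=o(N)$. Draw $X'$ using only $(Y,X)$ and $g'$ using only $(Y,X,g)$, each with fresh randomness. Then $Y,X',g'$ are independent.

Let $G'$ be the measure built from $(X',g')$. For $|b_i|\le1$, duality gives
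$$\Big|\sum_{i\in B}b_iu(x_i)\Big|\le N^{-1/2}\big(L|B|+U_L(X)\big),$$
and likewise for $X'$. By (F1), $\mathbb EW_2(G,G')\le o(\sqrt N)+C\beta\sqrt{N/L}$, using Lemma 7. Since $L$ is arbitrary, this is $o(\sqrt N)$.

Also by (F1), the law of $\Theta$ given $(Y,X,g)$ is at expected $W_2$ distance $o(\sqrt N)$ from $G^{\otimes\ell}$. Couple it optimally to $\Theta'\sim G'^{\otimes\ell}$. Then $\Theta'$ has the required law and independence, and $\mathbb E|\Theta-\Theta'|=o(\sqrt N)$. The fourth moment bound upgrades this to the claim. ∎

The lemma has three consequences.

**(S1)** Let $\theta$ be a fixed linear combination of $\theta^1,\dots,\theta^\ell$. The mean and standard deviation of $f_\theta(x)$ given $(Y,x)$ are within $o(1)$ in $L^2$ of their unconditional values. Indeed, those values do not depend on $x$, by symmetry, and any two random variables satisfy
$$\mathbb E(U-U')^2\ge(\mathbb EU-\mathbb EU')^2+(\operatorname{sd}U-\operatorname{sd}U')^2.\tag{6}$$
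Apply (6) to $f_\theta(x)$ and $f_{\theta'}(x)$ given $(Y,x)$.

**(S2)** For a fresh $x\sim p$, the weak distance between the laws of $(f_{\theta^j}(x))_{j\le\ell}$ and $(a+\sqrt wZ+\sqrt vZ_j)_{j\le\ell}$ tends to zero. Here the $Z_j$ are further independent standard normals. To see this, apply Proposition 3 and (S1) to each linear combination.

**(S3)** If $\Psi$ is $O(N^{-1/2})$-Lipschitz, then $\Psi(\theta^1)-\mathbb E\Psi(\theta^1)\to0$ in $L^1$. Take $Y$ to be the indicator that this difference is positive. Its positive part then has mean $\mathbb E[Y(\Psi(\theta^1)-\Psi(\theta'^1))]=o(1)$.

### B.3 The Limiting Free Energy

Given $a\in\mathbb R$, $w\ge0$ and $v>0$, put
$$\lambda=a/\sqrt v,\qquad s^2=w/v,\qquad\omega=\lambda+sZ,\qquad\xi=\alpha\,\mathbb EM(\omega)/\sqrt v,$$
and keep the notation $\sigma^2=w+v$ and $\rho=a^2+\sigma^2$.

**Proposition 9.** *Let $\alpha,\mu>0$, $h\in\mathbb R$, $r=0$ and $n=\lfloor\alpha N\rfloor$. The system*
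$$s^2=\alpha\,\mathbb EM(\omega)^2,\qquad\mu\sigma^2=1-a\xi,\qquad h=\mu a-\xi\tag{7}$$
*has exactly one solution $(a,w,v)$, and it is continuous in $h$. As $m\to\infty$ and then $\beta\to\infty$, the parameters of $G$ converge to this solution, and $F_m$ converges to*
$$F=\frac12\log v+\frac{1+s^2}2+\alpha\,\mathbb E\log\Phi(\omega)-\frac{\mu\rho}2+ha .\tag{8}$$
*Convergence here means that $\lim_\beta\limsup_m$ of the absolute difference is zero.*

*Proof.* For now, allow all $\alpha,r\ge0$, and write $z=(\mu,h,r)$.

**Adding one point.** A new point $x$ changes $NF_m$ by $\mathbb E\log\Upsilon$, where $\Upsilon=\int e^{-\beta f_\theta(x)_-}dG$. The moments of $\Upsilon\in(0,1]$ are determined asymptotically by (S2). Jensen's inequality gives $0\le-\log\Upsilon\le\beta\int|f_\theta(x)|\,dG$, which is bounded in $L^2$. The increment is therefore $\mathcal H_\beta+o(1)$, where
$$\mathcal H_\beta(a,w,v)=\mathbb E_Z\log\mathbb E_{Z_1}e^{-\beta(a+\sqrt wZ+\sqrt vZ_1)_-}.$$
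As $\beta\to\infty$, this decreases to $\mathcal H=\mathbb E\log\Phi(\omega)$, locally uniformly on $\{w\ge0,\ v>0\}$ by Dini's theorem. The function $\mathcal H$ is $C^2$ up to $w=0$. Through (5), we regard $\mathcal H_\beta$ and $\mathcal H$ as functions of the gradient in $z$.

**Passing to the limit.** For fixed $\beta$, the increments are bounded. The bounds in Section B.2 and Arzelà–Ascoli give subsequential limits $F_\beta(\alpha,z)$, with convergence of the gradients in $z$. Each such limit satisfies
$$F_\beta(\alpha,z)=F_\beta(0,z)+\int_0^\alpha\mathcal H_\beta\big(\nabla F_\beta(\alpha',z)\big)\,d\alpha'.$$
Since $|\mathcal H_\beta|\le|\mathcal H|$ and $v$ is bounded below, these limits are again precompact. Any limit $F$ of them as $\beta\to\infty$ satisfies the same equation with $\mathcal H$, and
$$F(0,z)=-\frac12\log\mu+\frac{h^2+r}{2\mu}.$$
It suffices to identify every such $F$.

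For $r>0$, the gradient $\nabla F$ is locally Lipschitz in $z$. The integral equation then makes it locally Lipschitz in $\alpha$ as well. It extends continuously to $r=0$.

**Characteristics.** Differentiating $\partial_\alpha F=\mathcal H(\nabla F)$ gives $\partial_\alpha\nabla F=\nabla^2F\,\nabla\mathcal H(\nabla F)$ almost everywhere. The flow $\dot z=-\nabla\mathcal H(\nabla F)$ is locally bi-Lipschitz. Hence $\nabla F$ is constant along almost every trajectory, and by continuity along every trajectory.

The trajectories are thus straight lines. Write $M$ for $M(\omega)$. Using $M'=-\omega M-M^2$, their velocities are
$$\dot\mu=\frac{\mathbb EM'}v<0,\qquad\dot h=-\frac{\mathbb EM}{\sqrt v}+\frac{a\,\mathbb EM'}v,\qquad\dot r=-\frac{\mathbb EM^2}v<0 .$$
Backward trajectories remain in $\{\mu>0,\ r>0\}$ and reach $\alpha=0$. The initial condition shows that they arrive at $z_0=(1/v,\ a/v,\ w/v^2)$. Writing out $z=z_0+\alpha\dot z$ and letting $r\downarrow0$ gives
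$$\mu v=1+\alpha\,\mathbb EM',\qquad h=\mu a-\xi,\qquad s^2=\alpha\,\mathbb EM^2 .$$
Gaussian integration by parts gives $(1+s^2)\mathbb EM'=-\lambda\,\mathbb EM-\mathbb EM^2$, so these equations are equivalent to (7). Integrating along the line gives
$$F(\alpha,z)=F(0,z_0)+\alpha\mathcal H+\nabla F\cdot(z-z_0),$$
which is (8) at $r=0$.

Conversely, take any solution of (7) and start a trajectory at its $z_0$. The line stays in $\{\mu>0,\ r>0\}$ before time $\alpha$ and ends at $(\mu,h,0)$. The solution must therefore be the one given by $\nabla F$. This proves uniqueness and identifies all subsequential limits. Continuity in $h$ is inherited from $\nabla F$. ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1 Admissible Pairs

The system (7) implies
$$h\sigma^2=a-\xi\rho,\qquad\mu\rho=1+ha .$$
Thus the inequality in (1) is equivalent to $h\ge0$, with equality exactly when $h=0$.

For $\mu=1$ and $h\ge0$, the solution of (7) gives an admissible pair. Its level $a/\sigma$ is continuous in $h$. The level is at least $h$, because $a=h+\xi$ and $\sigma\le1$. Hence every level from the one at $h=0$ upward occurs.

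Conversely, given an admissible pair, set
$$v=\frac1{1+s^2+\lambda^2},\quad a=\lambda\sqrt v,\quad w=s^2v,\quad h=\frac{a-\xi}{\sigma^2}\ge0,\quad\mu=1+ha .\tag{9}$$
These satisfy (7), with $a>0$ and $a^2+\sigma^2=1$. By (8),
$$F+\frac{\mu-1}2-ha=R.\tag{10}$$
Equality in (1) gives $(\mu,h)=(1,0)$, so that pair is unique by Proposition 9.

Fix an admissible pair of level $t$, so that $\sigma=(1+t^2)^{-1/2}$. Use the parameters (9) in $G$, with $r=0$. Below, $a$ and $\sigma$ denote the constants in (9). Let $\mathcal C=\{e\le\varepsilon,\ \hat e\le\eta\}$.

### C.2 Upper Bound on the Volume

Let $\pi$ be $\gamma$ conditioned on $\mathcal C$. Since $\mathcal C$ is a cone, $|\theta|$ has the same law under $\pi$ as under $\gamma$. Therefore
$$\mathrm{KL}(\pi\|G)=-\log\gamma(\mathcal C)+\log\mathcal Z+\frac{\mu-1}2N-h\,\mathbb E_\pi\langle\mathbf 1,\theta\rangle+\beta\,\mathbb E_\pi\sum_if_\theta(x_i)_- .\tag{11}$$
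At most $\eta n$ terms of the last sum are nonzero. The sum is thus at most $|\theta|N^{-1/2}(L\eta n+U_L)$. By Lemma 7 with $L=\eta^{-2/3}$, its expectation is at most $C\eta^{1/3}N$.

Given $X$, couple $\theta\sim\pi$ optimally to $\theta^*\sim G$. Apply Proposition 3 to the unconditional law of $\theta$, obtaining $Y,A,S$. By data processing, $I(Y;X,\theta^*)=o(N)$, so (S1) applies to $\theta^*$.

Let $o^*(1)$ denote an error that vanishes when $m\to\infty$, then $\eta\to0$, then $\beta\to\infty$. By (6), (S1) and Proposition 9,
$$\frac{\mathbb E|\theta-\theta^*|^2}N\ge D-o^*(1),\qquad D:=\mathbb E\big[(A-a)^2+(S-\sigma)^2\big].$$
Now $\mathbb E\langle\mathbf 1,\theta\rangle=N\,\mathbb EA$. Bounding the left side of (11) below by (F1), and using (10), gives
$$\frac1N\mathbb E\log\gamma(\mathcal C)\le R-h(\mathbb EA-a)-\frac\mu2D+o^*(1).$$
Since $\mathbb E(A^2+S^2)=a^2+\sigma^2=1$,
$$D=-2a(\mathbb EA-a)+2\sigma(\sigma-\mathbb ES).$$
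Eliminating $\mathbb EA$ and using $\mu a-h=\xi$ yields
$$\frac1N\mathbb E\log\gamma(\mathcal C)\le R-\frac{\xi}{2a}D-\frac{h\sigma}a(\sigma-\mathbb ES)+o^*(1).\tag{12}$$
Here $\xi,h,D\ge0$, and $\mathbb ES\le\sigma+o(1)$ by Lemma 4. Consequently,
$$\limsup_{\eta\downarrow0}\ \limsup_{m\to\infty}\ \frac1N\mathbb E\log\gamma(\mathcal C)\le R.\tag{13}$$

The derivation of (12) used only that $\mathcal C$ is a cone of positive measure inside $\{\hat e\le\eta\}$. Apply it with the pair at $t_0$, for which $h=0$ and $\xi=a$. This has two consequences.

- The cone $\{\hat e\le\eta\}$ satisfies (13) with $R_0$.
- If $t>t_0$, the cone $\mathcal C$ satisfies (13) with
$$R_0-\tfrac12\big((1+t_0^2)^{-1/2}-(1+t^2)^{-1/2}\big)^2<R_0.\tag{14}$$
This follows from $D\ge(\sigma-\mathbb ES)^2$ and Lemma 4.

### C.3 Lower Bound on the Volume

Return to the pair of level $t$, and fix $\eta>0$ and $\delta\in(0,1)$. Expand $\mathrm{KL}(G\|\gamma)\ge0$ and use (4) and the moment bound. This gives $\mathbb E_G\sum_if_\theta(x_i)_-\le CN/\beta$ for every training set. For large $\beta$, Markov's inequality then shows that $\hat e(\theta+\delta\mathbf 1)\le\eta$ with $G$-probability at least $3/4$.

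Choose a Lipschitz function $\psi$ between the indicators of $(-\infty,-\delta]$ and $(-\infty,-\delta/2]$. Then $e(\theta+\delta\mathbf 1)\le\int\psi(f_\theta)\,dp$, and
$$\mathbb E\psi(a+\sigma Z)\le\Phi\big(-(a+\delta/2)/\sigma\big)<\varepsilon .$$
Apply (S3) to $\int\psi(f_\theta)\,dp$, to $|\theta|/\sqrt N$ and to $\langle\mathbf 1,\theta\rangle/N$. Together with (S2) and Proposition 9, this shows that for each sufficiently large $\beta$ the set
$$\mathcal D=\Big\{\theta:\ \theta+\delta\mathbf 1\in\mathcal C,\ \ \Big|\frac{|\theta|^2}N-1\Big|\le\delta,\ \ \Big|\frac{\langle\mathbf 1,\theta\rangle}N-a\Big|\le\delta\Big\}$$
has $G(\mathcal D)\ge1/2$ with probability tending to one. The penalty in $H$ is nonnegative, and shifting by $\delta\mathbf 1$ changes the Gaussian density on $\mathcal D$ by $e^{O(\delta N)}$. Hence
$$\gamma(\mathcal C)\ge e^{-C\delta N}\gamma(\mathcal D)\ge G(\mathcal D)\,\mathcal Z\exp\Big(N\Big[\frac{\mu-1}2-ha-C'\delta\Big]\Big).$$
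The $L^2$ bound on one-point increments from Section B.3 and the Efron–Stein inequality give $\operatorname{Var}\log\mathcal Z=O(\beta^2N)$. By (10), and since $\delta$ is arbitrary,
$$\frac1N\log\gamma(\mathcal C)\ge R-o(1)\quad\text{in probability, for each }\eta>0.\tag{15}$$

### C.4 Conclusion of Theorem 2

By (4), $N^{-1}\log\gamma(\mathcal C)$ is bounded. Thus (13) and (15) show that it converges to $R$ in $L^1$, as $m\to\infty$ and then $\eta\downarrow0$. In particular, $R$ depends only on the level, and (14) gives $R_t<R_0$ for $t>t_0$.

Every cone between $\{e\le\Phi(-t_0),\ \hat e\le\eta\}$ and $\{\hat e\le\eta\}$ has rate $R_0$ in the same sense. This covers the denominator of $\tilde I$, and also its numerator when $t\le t_0$. Subtracting the rates proves the theorem. ∎

### C.5 Conclusion of Theorem 1

Put $\sigma=(1+t^2)^{-1/2}$ and $a=t\sigma$. Run Section C.2 without training points, taking $\mu=\sigma^{-2}$, $h=\mu a$ and $\xi=0$. Then $G=N(a\mathbf 1,\sigma^2I)$, so Proposition 9 is not needed, and the left side of (10) equals $\log\sigma$. We obtain
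$$\gamma(e\le\varepsilon)\le\sigma^Ne^{o(N)}.$$
For any training set and any $\delta>0$, (F3) gives $\gamma(\hat e=0)\ge e^{-\delta^2N/2}\,\mathbb P(|Z|<\delta)^n$. Since $n=o(N)$, the denominator of $\tilde I$ is $e^{-o(N)}$. Hence $\liminf\tilde I/N\ge-\log\sigma$.

For the reverse inequality, let $\theta=(a+\delta)\mathbf 1+\sigma\zeta$ with $\zeta\sim\gamma$. By (F3), $\hat e(\theta)=0$ with probability at least $\mathbb P(|Z|<t)^n=e^{-o(N)}$. Gaussian concentration, applied to a Lipschitz majorant of the error as in Section C.3, shows that outside probability $e^{-c_\delta N}$,
$$e(\theta)\le\varepsilon,\qquad\big||\zeta|^2-N\big|\le\delta N,\qquad|\langle\mathbf 1,\zeta\rangle|\le\delta N .$$
All these events therefore hold together with probability $e^{-o(N)}$. On their intersection, the density of $\gamma$ relative to the law of $\theta$ is
$$\sigma^Ne^{(|\zeta|^2-|\theta|^2)/2}=\sigma^Ne^{O(\delta N)}.$$
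Thus $\gamma(e\le\varepsilon,\ \hat e=0)\ge\sigma^Ne^{-O(\delta N)-o(N)}$. Letting $\delta\downarrow0$ gives $\limsup\tilde I/N\le-\log\sigma$. ∎

## Appendix D. Proof of Corollary 5

**Small $\alpha$.** Since $M(z)\le1+z_-$ and $\lambda\ge0$, equation (1) gives $s^2\le2\alpha(1+s^2)$. So $s^2=O(\alpha)$.

For $s\le1$, the product $(1+s^2+\lambda^2)\mathbb EM(\omega)$ is bounded over $\lambda\ge0$. Equality in (1) therefore forces $\lambda=O(\alpha)$. Hence $t_0\to0$ and $R_0=-\alpha\log2+O(\alpha^2)$.

At a fixed level $t$, we have $1+s^2+\lambda^2=(1+s^2)(1+t^2)$ and $\lambda=t+O(\alpha)$. Thus
$$R_t=-\tfrac12\log(1+t^2)+\alpha\log(1-\varepsilon)+O(\alpha^2),$$
which gives the expansion.

**Large $\alpha$.** The criterion for $J=0$ is part of Theorem 2. Fix $\delta\in(0,1/2)$, and define $1<\lambda_-<\lambda_+$ by $\alpha\lambda_\pm\phi(\lambda_\pm)=1\mp\delta$. Then $\lambda_\pm^2\sim2\log\alpha$.

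On the rectangle $[\lambda_-,\lambda_+]\times[0,1/\log\alpha]$ we have $\lambda s\to0$. Dominated convergence gives $\mathbb EM(\omega)^j\sim\phi(\lambda)^j$ uniformly there, for $j=1,2$. Consequently, the two functions
$$\frac{\alpha(1+s^2+\lambda^2)\,\mathbb EM(\omega)}{\lambda}-1\qquad\text{and}\qquad s^2-\alpha\,\mathbb EM(\omega)^2$$
have opposite signs on the two $\lambda$-sides and on the two $s$-sides, respectively.

The Poincaré–Miranda theorem gives a common zero in the rectangle. This is the unique pair with equality in (1). For it,
$$\Phi(-t_0)\sim\frac{\phi(\lambda)}\lambda=\frac{1+O(\delta)}{\alpha\lambda^2}.$$
Since $\delta$ is arbitrary, $\Phi(-t_0)\sim1/(2\alpha\log\alpha)$. ∎
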